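Claude

*Autonomous unpublished manuscript*

*Research article*

# Transfer learning for dense linear discriminant analysis: a source that differs from the target can be worth more than a copy

**Abstract:** Under mean–variance similarity, an informative source for linear discriminant analysis has a sparse divergence matrix $\Sigma^{(k)}\Sigma^{-1}-I$. Existing risk bounds count this matrix as bias. We ask what it reveals about the target when the target covariance, its inverse and the discriminant direction may all be dense. The divergence matrix generates a symmetry of the target covariance, which leads to a polynomial-time method called Trans-CF. Suppose that the mean difference is sufficiently sparse and that each study has $n$ observations per class. For one source whose divergence has well-spread eigenvalues, the minimax excess risk is of order $p^{2/3}(\log p)^{1/3}/n$. On the same class, equally many observations from the target itself give at best $p/n$. With $K$ commuting divergence matrices, the sharp exponent is $2/(K+2)$. Under a spectral gap condition, which two sources can satisfy, a polylogarithmic sample size suffices.

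**Keywords:** transfer learning; linear discriminant analysis; divergence matrix; covariance estimation; minimax rate

**Mathematics Subject Classification:** 62H30, 62H12, 62C20

## 1. Introduction

Transfer learning supplements a small target study with observations from related populations. Its theory usually balances the variance removed by these observations against the bias they introduce. From that viewpoint, the ideal source is an exact copy of the target.

Li, Cai and Li [1] developed such a theory for sparse precision matrices, measuring similarity by the row and column sparsity of a divergence matrix. Wang, Ma, Li and Lin [2] brought this measure to linear discriminant analysis (LDA) as part of their mean–variance similarity condition. Other work on transfer for LDA combines regularized discriminant directions [3] or uses a shared signal under spiked covariances [4].

For two equally likely classes $N(\mu_1,\Sigma)$ and $N(\mu_2,\Sigma)$ in $\mathbb R^p$, the Bayes rule assigns $Z$ to class 1 when
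$$(Z-\mu)^\top\beta\ge0,\qquad \beta=\Omega\delta, \tag{1.1}$$
where $\mu=(\mu_1+\mu_2)/2$, $\delta=\mu_1-\mu_2$ and $\Omega=\Sigma^{-1}$. High-dimensional methods commonly assume that $\beta$ is sparse [2,5,6]. Without sparsity of $\beta$ or $\Omega$, the guarantees in [1,2] require more than $p$ observations in total, even when the divergence is zero.

We ask **what the similarity condition is worth when it is the only structure available for the covariance**. The answer depends on the spectrum of the divergence matrix. The table gives the excess risk for equal sample sizes, exactly sparse divergence matrices of constant size, and a sufficiently sparse $\delta$. Rates are truncated at one. They also hold for estimating $\Sigma$ in squared spectral norm.

| Auxiliary data | Excess risk |
|---|---|
| Copies of the target | at least $p/n$ |
| One source with a well-spread spectrum | $p^{2/3}(\log p)^{1/3}/n$, sharp |
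| $K$ commuting sources with a well-spread joint spectrum | $p^{2/(K+2)}(\log p)^{K/(K+2)}/n$, sharp |
| Sources with a commutator spectral gap | at most $(\log p)^3/n$ |

The closest earlier idea is that of Shah and Chandrasekaran [7], who average a sample covariance over a known symmetry group; see also [8]. Covariances that commute with a known graph operator are studied in [9]. De Castro, Espinasse and Rochet [10] treat the converse problem of recovering a graph from a noisy commuting matrix. Here the symmetry follows from the similarity condition and must itself be learned. The cost of learning it produces the exponent $2/3$.

Our proofs use the moment equation of [1], the representation of tapers by block-diagonal matrices from [11], Lepski's method [12], and the combination of Assouad's lemma with mixtures from [13].

### 1.1. Model set-up

The target study has $n$ observations from each class. For $k=1,\dots,K$, study $k$ has classes $N(\mu_1^{(k)},\Sigma^{(k)})$ and $N(\mu_2^{(k)},\Sigma^{(k)})$. Study 1 has $N\ge n$ observations per class, and any further studies have $n$. All observations are independent. As in [2], put
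$$\Delta^{(k)}=\Sigma^{(k)}\Omega-I .$$
This matrix is similar to the symmetric matrix $A_k=\Sigma^{-1/2}\Sigma^{(k)}\Sigma^{-1/2}-I$.

The Bayes risk is $R=\Phi(-\sqrt{\Delta_R}/2)$, where $\Delta_R=\delta^\top\Omega\delta$. We write $R_n$ for the conditional misclassification rate of a trained classifier on the target.

### 1.2. Article structure and notations

Section 2 gives the method and its theory, Section 3 gives examples, and Section 4 concludes. Proofs are in the Appendix.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. Put $\operatorname{sym}X=(X+X^\top)/2$. The numbers $K$, $M\ge3$, $h\ge6$ and $q\in[0,1)$ are fixed. Positive constants $c,C$, and those implicit in $\asymp$, may depend on them.

## 2. Transfer learning through the divergence matrices

### 2.1. Rationale and moment equations

Since $\Delta^{(k)}\Sigma=\Sigma^{(k)}-\Sigma$ is symmetric,
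$$\Sigma(\Delta^{(k)})^\top=\Sigma^{(k)}-\Sigma,\qquad \Delta^{(k)}\Sigma-\Sigma(\Delta^{(k)})^\top=0. \tag{2.1}$$
The first equation identifies the sparse rows of $\Delta^{(k)}$, as in [1]. The second constrains $\Sigma$. It is vacuous for a copy of the target, but imposes $p(p-1)/2$ independent linear restrictions when $\Delta^{(k)}$ has distinct eigenvalues. The similarity condition is therefore also an assumption about the target.

**Proposition 2.1.** *Let $h<p/4-1$. For Lebesgue-almost every positive definite $\Sigma$, any source whose divergence matrix has at most $h$ nonzero entries per row and column has covariance proportional to $\Sigma$.*

To use the constraint, define the linear maps
$$\mathcal C_D(X)=DX-XD^\top,\qquad \mathcal F_{D,w}=(\mathrm{Id}+w^{-2}\mathcal C_D^2)^{-1}. \tag{2.2}$$
We call $\mathcal F_{D,w}$ a *commutator filter* with bandwidth $w$. For $D=\Delta^{(k)}$, it fixes $\Sigma$ and damps components that connect eigenvalues of $D$ more than $w$ apart.

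### 2.2. Trans-CF algorithm

#### 2.2.1. Data processing and notations

Let $\bar x,\bar y$ be the target class averages. Let $\widehat\Sigma_x$ and $\widehat\Sigma_x^{(k)}$ be the unbiased sample covariances of class 1 in the target and in study $k$. Let $\widehat\Sigma_y^{(1)}$ be that of class 2 in study 1. Set
$$\lambda=C_\lambda\sqrt{\frac{\log p}{n}},\qquad \rho=C_\rho\lambda^{1-q/2},\qquad \varepsilon=3h\rho^{1-q}.$$
For $q=0$ this gives $\varepsilon\asymp\sqrt{\log p/n}$. The constants $C_\lambda,C_\rho$, and $C_0,C_1$ below, are chosen sufficiently large in this order.

#### 2.2.2. The steps of the Trans-CF algorithm

**Step 1: Estimation of the divergence matrices.** Obtain row $i$ of $\widehat\Delta^{(k)}$ by solving
$$\min_b\|b\|_1\quad\text{subject to}\quad \|\widehat\Sigma_x(b+e_i)-\widehat\Sigma_x^{(k)}e_i\|_\infty\le\lambda, \tag{2.3}$$
and setting to zero all entries of modulus at most $2\rho$.

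**Step 2: Filtering from coarse to fine bandwidths.** Put
$$X_0=(I+\widehat\Delta^{(1)})^{-1}\widehat\Sigma_y^{(1)},\qquad \widehat\Psi_w=\mathcal F_{\widehat\Delta^{(1)},w}\cdots\mathcal F_{\widehat\Delta^{(K)},w}.$$
Let $J=\lceil\log_2p\rceil$. For each $w$ in $\mathcal W=\{1,\frac12,\frac14,\dots\}\cap[C_0\varepsilon,1]$, compute
$$\widetilde\Sigma_w=\operatorname{sym}\big\{\widehat\Psi_w\widehat\Psi_{2w}\cdots\widehat\Psi_{2^{J-1}w}(X_0)\big\}. \tag{2.4}$$

**Step 3: Bandwidth selection.** Select the largest $\widehat w\in\mathcal W$ such that
$$\|\widetilde\Sigma_{\widehat w}-\widetilde\Sigma_w\|\le4C_1\varepsilon/w\quad\text{for all }w\in\mathcal W\text{ with }w\le\widehat w.$$

**Step 4: Classification.** Clip the eigenvalues of $\widetilde\Sigma_{\widehat w}$ to $[1/M,M]$ to obtain $\widehat\Sigma$. If an earlier step is undefined, use $\widehat\Sigma=I$. Hard-threshold $\bar x-\bar y$ at $\lambda$ to obtain $\widehat\delta$. Apply (1.1) with $\widehat\beta=\widehat\Sigma^{-1}\widehat\delta$ and $\widehat\mu=(\bar x+\bar y)/2$.

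These steps require only linear programs and linear algebra of polynomial size.

### 2.3. Theoretical properties of Trans-CF

**(C1).** The eigenvalues of $\Sigma$ and all $\Sigma^{(k)}$, and the number $\Delta_R$, lie in $[1/M,M]$. The vector $\delta$ has at most $s$ nonzero entries, where $s\ge1$.

**(C2).** Every row and every column $a$ of each $\Delta^{(k)}$ satisfies $\sum_j|a_j|^q\le h$, with $0^0=0$.

**(C3).** The matrices $\Delta^{(1)},\dots,\Delta^{(K)}$ commute.

Up to the value of $h$, C2 is the covariance part of mean–variance similarity. No assumption on the source means is needed. Condition C3 is automatic for one source. Under C3, the matrices $A_k$ have a common orthonormal eigenbasis, with joint eigenvalues $\nu_1,\dots,\nu_p\in\mathbb R^K$. Let $\mathcal N(w)$ be the largest number of these points, counted with multiplicity, in an axis-parallel cube of side $w$.

**Lemma 2.1.** *Suppose C1–C2 hold and $n\ge C\log p$. With probability at least $1-C/p$, we have $\max_k\|\widehat\Delta^{(k)}-\Delta^{(k)}\|\le\varepsilon$.*

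**Theorem 2.1** (Adaptation to the divergence spectrum). *Suppose C1–C3 hold, and put*
$$\mathcal E=\inf_{0<w\le1}\Big\{\frac{\varepsilon^2}{w^2}+\frac{\mathcal N(w)}{N}\Big\}.$$
*With probability at least $1-C/p$,*
$$\|\widehat\Sigma-\Sigma\|^2\le C\mathcal E,\qquad \|\widehat\beta-\beta\|^2+(R_n-R)\le C\Big(\mathcal E+\frac{s\log p}{n}\Big). \tag{2.5}$$

For copies of the target, $\mathcal N(w)=p$ at every bandwidth. The next condition describes a divergence of size $\sigma\in(0,1]$ with well-spread eigenvalues.

**(C4).** All $\nu_j$ lie in $[-\sigma,\sigma]^K$, and $\mathcal N(w)\le4^K\{1+p(w/\sigma)^K\}$ for every $w>0$.

Let $\Theta(\sigma)$ be the class defined by C1–C4 with $q=0$. Define
$$d=\min\Big\{p,\ p^{\frac2{K+2}}\Big(\frac{N\log p}{n\sigma^2}\Big)^{\frac K{K+2}}\Big\},\qquad \mathcal E_*=\min\Big\{1,\frac dN\Big\}. \tag{2.6}$$

**Theorem 2.2** (Minimax rate and comparison with copies). *Let $p$ be sufficiently large and $(\log p)^2\le n\le N\le np/\log p$. Consider any one of the losses $\|\widehat\Sigma-\Sigma\|^2$, $\|\widehat\beta-\beta\|^2$ and $R_n-R$.*

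*(i) If $s\log p\le n\mathcal E_*$, then Trans-CF has loss at most $C\mathcal E_*$ with probability at least $1-C/p$, uniformly over $\Theta(\sigma)$.*

*(ii) Every estimator or classifier has loss at least $c\mathcal E_*$ with probability at least $1/8$ at some point of $\Theta(\sigma)$. This holds even when $s=1$ and all studies have the same, known class means.*

*(iii) If every auxiliary observation is replaced by a fresh target observation, then (ii) holds with $\min\{1,p/N\}$ in place of $\mathcal E_*$.*

**Remark 1.** The minimax rate decreases as the divergence $\sigma$ increases. For $N=n$, the sources are better in order than copies of the target as soon as $\sigma\gg\sqrt{\log p/p}$ and $n\gg d$. For $K=\sigma=1$, under the conditions of (i), consistency is possible exactly when $N\sqrt n\gg p\sqrt{\log p}$. Trans-CF does not use $\sigma$ or $s$.

**Remark 2.** Exact sparsity is not needed for a polynomial gain. Take $K=\sigma=1$, $N=n$ and bounded $s$. For every $q<1$, Theorem 2.1 gives consistency under C4 when $\varepsilon\to0$ and $p\varepsilon/n\to0$. This permits $n=p^a$ for some $a<1$.

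Noncommuting sources can give a larger gain. In the next result, constants may also depend on the fixed numbers $r_0$ and $\gamma>0$.

**(C5).** The positive semidefinite operator $\mathcal L=\sum_k\mathcal C_{A_k}^2$ on $(\mathbb R^{p\times p},\|\cdot\|_F)$ has at most $r_0$ eigenvalues below $\gamma$.

**Theorem 2.3** (Noncommuting sources). *Suppose C1, C2 and C5 hold. Replace $\widetilde\Sigma_{\widehat w}$ in Step 4 by*
$$\operatorname{sym}\Big\{\Big(\frac1K\sum_k\mathcal F_{\widehat\Delta^{(k)},1}\Big)^{J}(X_0)\Big\},\qquad J=\lceil C_2\log p\rceil,$$
*with $C_2$ sufficiently large. Then (2.5) holds with $\mathcal E=\varepsilon^2(\log p)^2$, with probability at least $1-C/p$. For $q=0$, this is of order $(\log p)^3/n$.*

## 3. Examples

### 3.1. One source

Let $H$ be the symmetric tridiagonal matrix indexed by $0,\dots,2\ell$, with zero diagonal and
$$H_{i-1,i}=\tfrac12\sqrt{i(2\ell+1-i)}. \tag{3.1}$$
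It is diagonally similar to half the Sylvester–Kac matrix, so its eigenvalues are $-\ell,\dots,\ell$ [14].

Take $p=2\ell+1$ and $\Delta^{(1)}=\sigma H/p$, with the coordinates in an unknown order. For any function $f$ with values in $[1,2]$, put $\Sigma=f(\Delta^{(1)})$ and $\Sigma^{(1)}=(I+\Delta^{(1)})\Sigma$. The covariance conditions in C1–C4 hold. All $p$ eigenvalues of $\Sigma$ are free, since $f$ need not be smooth.

### 3.2. Two sources with a spectral gap

Kassabov [15] proved that the symmetric groups have generating sets of bounded size whose Cayley graphs are expanders. Let $P_1=I,P_2,\dots,P_t$ be the corresponding $m\times m$ permutation matrices, with the identity added. Applied to the conjugation representation, expansion gives
$$\operatorname{dist}_F\big(Y,\operatorname{span}\{I,\mathbf 1\mathbf 1^\top\}\big)\le C\max_j\|P_jY-YP_j\|_F.$$

Use $m\times m$ blocks indexed by $0,\dots,t+1$, and fix a small $a>0$. Let $A_1=a\operatorname{diag}(0,\dots,t+1)\otimes I$. Let $A_2$ be symmetric, with blocks $aI$ at $(0,j)$ and $aP_j$ at $(j,t+1)$ for $1\le j\le t$, and no other nonzero blocks on or above the diagonal.

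Suppose $\|\mathcal C_{A_k}(X)\|_F\le\tau$ for $k=1,2$. The first bound makes the off-diagonal blocks of $X$ of size $O(\tau)$. The second then puts all diagonal blocks within $O(\tau)$ of one matrix $Y$ with $\|P_jY-YP_j\|_F=O(\tau)$. Thus $X$ is within $O(\tau)$ of a fixed two-dimensional space, and C5 holds with $r_0=2$.

Both matrices commute with $\Sigma=I+I_{t+2}\otimes\mathbf 1\mathbf 1^\top/m$. Hence $\Sigma^{(k)}=(I+A_k)\Sigma$ are valid sources, with bounded $h$. The same is true after conjugation by any unknown signed permutation.

## 4. Conclusions

A sparse divergence matrix carries information about the target covariance. When its spectrum is well spread, one source reduces the effective dimension of LDA from $p$ to $p^{2/3}(\log p)^{1/3}$, and no method can reduce it further in order. This gain rests on a real restriction of the target, as Proposition 2.1 shows.

The matching bounds concern $q=0$ with fixed $h$ and $K$. The optimal dependence on growing $h$, the sharp rate for $q>0$, and the best logarithmic power in Theorem 2.3 remain open.

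## Appendix

### Appendix A. Proof of Proposition 2.1

*Proof.* A non-scalar divergence matrix is diagonalizable over $\mathbb R$, with multiplicities $m_1\ge m_2\ge\cdots$ and $t=p-m_1\ge1$. Subtract the multiple of $I$ given by the first eigenvalue. The resulting matrix $D$ has rank $t$, has at most $h+1$ nonzero entries per row and column, and satisfies $D\Sigma=\Sigma D^\top$.

Fix the multiplicities, the support of $D$, and the position of an invertible $t\times t$ submatrix. There are finitely many choices. Then $D$ is a rational function of the corresponding $t$ rows and $t$ columns, so it ranges over a semialgebraic set of dimension at most $2t(h+1)$.

If $D=V\Lambda V^{-1}$, the equation says that $V^{-1}\Sigma V^{-\top}$ commutes with $\Lambda$. Its symmetric solutions have codimension $(p^2-\sum_am_a^2)/2\ge pt/2$. Since $pt/2>2t(h+1)$, the union of these solution spaces has dimension below $p(p+1)/2$ and is a null set. $\square$

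### Appendix B. Proof of Lemma 2.1

*Proof.* Each true row $b$ has $\|b\|\le M^2$. By (2.1), Bernstein's inequality and a union bound, all true rows are feasible in (2.3) with probability at least $1-C/p$. By [16, Theorem 1], with probability at least $1-Ce^{-cn}$,
$$\|v\|^2\le C\big(v^\top\widehat\Sigma_xv+\lambda^2\|v\|_1^2\big)\quad\text{for all }v. \tag{B.1}$$

Let $v$ be the error of the solution of (2.3), and put $S=\{j:|b_j|>\lambda\}$. Then $|S|\le h\lambda^{-q}$ and $\|b_{S^c}\|_1\le h\lambda^{1-q}$. Minimality gives $\|v\|_1\le2\|v_S\|_1+2\|b_{S^c}\|_1$. With $t=\lambda^{1-q/2}$, it follows that
$$\lambda\|v\|_1\le C(t\|v\|+t^2).$$
Feasibility gives $v^\top\widehat\Sigma_xv\le2\lambda\|v\|_1$. Since $t$ is small, (B.1) yields $\|v\|\le Ct\le\rho$.

After thresholding, the error in entry $(i,j)$ is at most
$$3\min\{|\Delta_{ij}^{(k)}|,\rho\}\le3|\Delta^{(k)}_{ij}|^q\rho^{1-q}.$$
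All absolute row and column sums of the error are therefore at most $\varepsilon$, and so is its spectral norm. $\square$

### Appendix C. Proof of Theorem 2.1

*Proof.* Since $\|\widehat\Sigma-\Sigma\|\le M$, the covariance bound is trivial unless $\varepsilon$ is small. Assume that it is, and condition on class-1 data for which Lemma 2.1 holds.

Transform covariances by $X\mapsto\Sigma^{-1/2}X\Sigma^{-1/2}$ and divergences by $D\mapsto\Sigma^{-1/2}D\Sigma^{1/2}$. This respects (2.2) and changes norms by at most a factor $M$. The target becomes $I$, and the estimated divergences $\widehat A_k$ satisfy $\|\widehat A_k-A_k\|\le M\varepsilon$. Moreover,
$$X_0=I+B+U_0WV_0,\qquad \|B\|\le C\varepsilon,\quad \|U_0\|,\|V_0\|\le C. \tag{C.1}$$
Here $B,U_0,V_0$ are fixed, and $W=(N-1)^{-1}\sum_{l<N}z_lz_l^\top-I$ for independent standard normal vectors $z_l$.

**Stability of the filters.** For a linear map $\mathcal T$ on complex matrices, let $\|\mathcal T\|_\pi$ be the infimum of $\int\|U\|\|V\|\,d\alpha$ over representations $\mathcal T(X)=\int UXV\,d\alpha$ with a positive measure $\alpha$. This norm is submultiplicative. It dominates the operator norms induced by $\|\cdot\|$ and $\|\cdot\|_F$.

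As $A_k$ is symmetric, Duhamel's formula gives $\|e^{\mathrm it\widehat A_k}-e^{\mathrm itA_k}\|\le e^{M\varepsilon|t|}-1$. For $D\in\{A_k,\widehat A_k\}$ and $w\ge C_0\varepsilon$, we may therefore integrate to obtain
$$\mathcal F_{D,w}(X)=\int_{\mathbb R}\frac w2e^{-w|t|}\,e^{\mathrm itD}Xe^{-\mathrm itD^\top}dt.$$
The exact and estimated filters differ in $\|\cdot\|_\pi$ by at most
$$\int_{\mathbb R}\frac w2e^{-w|t|}(e^{2M\varepsilon|t|}-1)\,dt=\frac{2M\varepsilon}{w-2M\varepsilon}.$$
Let $\Psi_w$ be the product of the exact filters. Then
$$\Psi_w(I)=I,\qquad\|\Psi_w\|_\pi\le1,\qquad\|\widehat\Psi_w-\Psi_w\|_\pi\le C\varepsilon/w. \tag{C.2}$$

The bandwidths in (2.4) grow geometrically. Every partial product there is thus within $C\varepsilon/w$ of its exact counterpart and has norm at most 2. In particular, the full product sends $I+B$ to within $C\varepsilon/w$ of $I$.

**Noise after one exact filter.** Put $\phi(x)=\sqrt{x/N}+x/N$ and $\|X\|_{(m)}=(\mathbb E\|X\|^m)^{1/m}$. We claim that, for fixed $\mathcal T$ and $m\ge2\log p$,
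$$\|\Psi_w\mathcal T(W)\|_{(m)}\le C\|\mathcal T\|_\pi\,\phi(\mathcal N(w)+m). \tag{C.3}$$
By Minkowski's inequality, it suffices to treat $\mathcal T(W)=UWV$ with $\|U\|,\|V\|\le1$.

For an orthogonal projection $P$ of rank $r$, we have $PUWVP=PUQWQVP$. Here $Q$ projects onto the span of the real and imaginary parts of the rows of $PU$ and the columns of $VP$, so its rank is at most $4r$. The Gaussian sample covariance bound [17, Theorem 4.6.1] gives $\|QWQ\|\le C\phi(r+t)$ with probability at least $1-2e^{-t}$. Hence
$$\|PUWVP\|_{(m)}\le C\phi(r+m). \tag{C.4}$$

In the common eigenbasis, $\Psi_w$ multiplies entry $(a,b)$ by $\prod_kf((\nu_{ak}-\nu_{bk})/w)$, where
$$f(x)=\frac1{1+x^2}=\int_0^\infty tf''(t)\Big(1-\frac{|x|}t\Big)_+dt.$$
The product $\prod_k(1-|\nu_{ak}-\nu_{bk}|/(t_kw))_+$ is the probability that $\nu_a$ and $\nu_b$ share a cell of a uniformly shifted grid with sides $t_kw$. Thus $\Psi_w$ is a signed mixture of block-diagonal restrictions, with weight $\prod_kt_kf''(t_k)\,dt_k$.

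Each block has size at most $\mathcal N(w)\prod_k(1+t_k)$. Taking a maximum over at most $p$ blocks costs a factor $p^{1/m}\le e$ in (C.4). Since $\phi(ax)\le a\phi(x)$ for $a\ge1$ and $\int_0^\infty t(1+t)|f''(t)|\,dt<\infty$, (C.3) follows.

**Noise after all the filters.** Put $Y_J=U_0WV_0$ and $Y_j=\widehat\Psi_{2^jw}(Y_{j+1})$. Split the last filter into its exact part and its error. By (C.2), (C.3) and $\mathcal N(2^jw)\le2^{jK}\mathcal N(w)$, for large $C_0$,
$$\|Y_j\|_{(m)}\le C2^{jK}\phi(\mathcal N(w)+m)+2^{-K-1}\|Y_{j+1}\|_{(m)}.$$
Also $\|Y_J\|_{(m)}\le Cp\,\phi(1+m)$ and $2^J\ge p$. Iteration gives $\|Y_0\|_{(m)}\le C\phi(\mathcal N(w)+m)$.

Take $m=2w^{-2}\log p$, so that $\phi(m)\le C\varepsilon/w$. Markov's inequality has failure probability $e^{-m}=p^{-2/w^2}$, which can be summed over $\mathcal W$. Back in the original coordinates, with probability at least $1-C/p$,
$$\|\widetilde\Sigma_w-\Sigma\|\le C_1(\varepsilon/w+\phi_w)\quad\text{for all }w\in\mathcal W,\qquad\phi_w=\phi(\mathcal N(w)).$$

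**Bandwidth selection.** Put $b_*=\inf_{0<w\le1}(\varepsilon/w+\phi_w)$. Let $w_*$ be the largest grid point with $\phi_w\le\varepsilon/w$. If there is none, monotonicity of $\phi_w$ gives $b_*\ge1/(2C_0)$.

Otherwise $w_*$ passes the test in Step 3, so $\widehat w\ge w_*$ and $\|\widetilde\Sigma_{\widehat w}-\Sigma\|\le6C_1\varepsilon/w_*$. Considering $w\le2w_*$ and $w>2w_*$ separately shows that $\varepsilon/w_*\le2b_*$. By Weyl's inequality, clipping at most doubles the error. In both cases,
$$\|\widehat\Sigma-\Sigma\|^2\le C\min\{1,b_*^2\}\le C\mathcal E.$$

**Classification.** With probability at least $1-C/p$, we have $\|\bar x-\bar y-\delta\|_\infty\le\lambda$, and hence $\|\widehat\delta-\delta\|^2\le4s\lambda^2$. The bound for $\widehat\beta$ follows from
$$\widehat\beta-\beta=\widehat\Sigma^{-1}\{\widehat\delta-\delta-(\widehat\Sigma-\Sigma)\beta\}.$$
If $\widehat\beta=0$, the risk bound is trivial because $\|\beta\|\ge c$. Otherwise $R_n=\{\Phi(-x+y)+\Phi(-x-y)\}/2$, where
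$$x=\frac{\delta^\top\widehat\beta}{2\|\Sigma^{1/2}\widehat\beta\|},\qquad y=\frac{(\widehat\mu-\mu)^\top\widehat\beta}{\|\Sigma^{1/2}\widehat\beta\|}.$$
The ratio $2x/\sqrt{\Delta_R}$ is the cosine of the angle between $\Sigma^{1/2}\widehat\beta$ and $\Sigma^{1/2}\beta$. It is therefore at least $1-C\|\widehat\beta-\beta\|^2$. Taylor's formula gives $R_n-R\le C\|\widehat\beta-\beta\|^2+y^2$. Since $\widehat\mu$ is independent of $\widehat\beta$, we have $y\sim N(0,1/(2n))$, which proves (2.5). $\square$

### Appendix D. Proof of Theorem 2.2

*Proof.* Put $w=\sigma(d/p)^{1/K}$. By (2.6),
$$d\ge p^{2/(K+2)},\qquad nw^2d/N\le\log p, \tag{D.1}$$
with equality in the second relation when $d<p$. Part (i) follows from Theorem 2.1, using this bandwidth when $d<p$ and bandwidth 1 when $d=p$. If $d>N$, use instead the boundedness of $\widehat\Sigma$ and $\widehat\Sigma^{-1}$. We turn to (ii).

**A sparse family with a fixed spectrum.** The recurrence $Hv=0$ shows that the matrix (3.1) has a unit kernel vector supported on the even indices, with
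$$v_{2a}^2=4^{-\ell}\binom{2a}{a}\binom{2\ell-2a}{\ell-a}.$$
These values are of order $1/\ell$ for $\ell/4\le a\le3\ell/4$. Conjugating $H$ by a sign matrix, we may assume that this vector is nonnegative.

Choose the largest $\ell$ with $(2\ell+1)^K\le d/3$, and put $\eta=\sigma p^{-1/K}/2$. Reserve one coordinate $e_0$ and a further set $\mathcal I$ of $(2\ell+1)^K$ coordinates. Define commuting block-diagonal matrices $B_1,\dots,B_K$ as follows.

- They vanish on $e_0$.
- On $\mathcal I$, let $B_k=\eta\,I\otimes\cdots\otimes H\otimes\cdots\otimes I$, with $H$ in position $k$.
- On the other coordinates they are diagonal. Their joint values run through the unused points of $\eta\mathbb Z^K$ in increasing sup norm.

The joint spectrum consists of the $p-1$ grid points nearest the origin and a second copy of the origin. Hence $\|B_k\|\le\sigma/2$ and $\mathcal N(t)\le1+(1+t/\eta)^K$, which implies C4.

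From now on, let $v$ denote the $K$th tensor power of the kernel vector, placed on $\mathcal I$. Then $B_kv=0$. There is a set $\mathcal I_0\subset\mathcal I$ of $2m\asymp d$ coordinates on which $v_i\asymp d^{-1/2}$. Let $\mathcal J$ be the first $m$ of the diagonal coordinates. On $\mathcal I\cup\mathcal J$, each $B_k$ has norm at most $w$.

Set $\theta^2=c_0\mathcal E_*$ for a small constant $c_0$. By (D.1) and $n\ge(\log p)^2$,
$$N\theta^2/d\le c_0,\qquad n\theta^2w^2\le c_0\log p,\qquad n\theta^4w^4\le c_0^2. \tag{D.2}$$
Draw independent uniform signs $\xi_j$, $j\in\mathcal J$, and an independent uniform injection $\pi:\mathcal J\to\mathcal I_0$. Let $O$ be the product of the disjoint rotations
$$e_i\mapsto\cos\theta\,e_i+\xi_j\sin\theta\,e_j,\qquad e_j\mapsto\cos\theta\,e_j-\xi_j\sin\theta\,e_i,\qquad i=\pi(j).$$
Put $D_k=OB_kO^\top$, $u=Ov$ and $S_u=(e_0u^\top+ue_0^\top)/2$. Then $D_kS_u=0$. Give every study the class means $\pm e_0/2$, and set
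$$\Sigma=(I+D_1)^{-1}+S_u,\qquad \Sigma^{(k)}=(I+D_k)\Sigma=(I+D_k)(I+D_1)^{-1}+S_u.$$

These matrices are symmetric with eigenvalues in $[1/3,3]$. The divergence matrices are the $D_k$, which have at most six nonzero entries per row and column. Furthermore,
$$\Sigma e_0=e_0+\tfrac12u,\qquad\beta=\tfrac43e_0-\tfrac23u,\qquad\Delta_R=\tfrac43,\qquad u_j=\xi_jv_{\pi(j)}\sin\theta. \tag{D.3}$$
Thus the family lies in $\Theta(\sigma)$. For later use, we also give the learner one independent observation $\zeta_0\sim N(0,\Sigma-I/4)$.

**The effect of one rotation.** Fix $j\in\mathcal J$ and condition on all the other rotations. Then $i=\pi(j)$ is uniform on $m+1$ free coordinates. Fix also $\xi=\xi_j$. Let $D_k^-$ and $u^-$ be obtained by omitting rotation $j$, so that $\|u-u^-\|\le C\theta/\sqrt d$.

Suppress the index $k$. We have $D^-e_j=be_j$ with $|b|\le w$, and $D^-_{ii}=0$ for every free $i$. Put $D^*=D^--b\sin^2\theta\,e_je_j^\top$, which depends on neither $i$ nor $\xi$. Direct multiplication gives $D=D^*+E_i$, where
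$$E_i=D^-e_ig_i^\top+g_ie_i^\top D^-+b\sin^2\theta\,e_ie_i^\top-\xi b\sin\theta\cos\theta\,(e_ie_j^\top+e_je_i^\top)$$
and $g_i=(\cos\theta-1)e_i+\xi\sin\theta\,e_j$.

Let $a$ be a vector supported on the free coordinates. The sum $\sum_ia_iE_i$ is a combination of $D^-\operatorname{diag}(a)$, $D^-ae_j^\top$, $b\operatorname{diag}(a)$, $bae_j^\top$ and their transposes, with coefficients $O(\theta)$. Therefore
$$\Big\|\sum_ia_iE_i\Big\|_F\le C\theta w\|a\|. \tag{D.4}$$

**The sign cannot be learned.** Write $D=(D_1,\dots,D_K)$, and likewise for $D^*$ and $E_i$. Each observation has covariance $\Gamma(D)+S_u$, where $\Gamma(D)$ is one of
$$(I+D_1)^{-1},\qquad(I+D_1)^{-1}-I/4,\qquad\operatorname{sym}\{(I+D_k)(I+D_1)^{-1}\}.$$
For the large study $k=1$, the map $\Gamma$ is constant. On $\max_k\|D_k\|\le1/2$, all these maps have bounded first and second derivatives in Frobenius norm.

Replace $u$ by $u^-$, and replace $\Gamma(D)$ by its linear expansion at $D^*$. The covariances remain uniformly well conditioned. The Kullback–Leibler divergence of each replacement is thus at most $C$ times the squared Frobenius distance. In total it is at most
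$$C(N\theta^2/d+n\theta^4w^4)\le Cc_0.$$
By Pinsker's inequality, the law of the data changes by at most $C\sqrt{c_0}$ in total variation.

Let $P_*$ be the law with covariances $\Gamma(D^*)+S_{u^-}$. Center and stack the observations, and whiten them under $P_*$. The modified laws become $Q_i=N(0,I+F_i)$, where $F_i$ is linear in $E_i$ and has $O(n)$ nonzero blocks. By (D.2) and (D.4),
$$\|F_i\|\le C\theta w,\qquad\|F_iF_{i'}\|_F^2\le Cc_0^2.$$
Moreover, the Gram matrix $G_{ii'}=\operatorname{tr}(F_iF_{i'})$ has spectral norm at most $\tau=Cc_0\log p$. Hence $|G_{ii'}|\le\tau$, and by Cauchy–Schwarz the average of $|G_{ii'}|$ is at most $\tau/\sqrt m$.

A Gaussian integral and the series for the logarithm give
$$\int\frac{dQ_i\,dQ_{i'}}{dP_*}=\det(I-F_iF_{i'})^{-1/2}\le\exp\big(G_{ii'}/2+Cc_0^2\big).$$
For the uniform mixture $\bar Q$ of the $Q_i$, it follows that
$$1+\chi^2(\bar Q,P_*)\le e^{Cc_0^2}\big(1+\tau e^\tau/\sqrt m\big).$$
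Since $m\ge cp^{2/(K+2)}$, the right side is arbitrarily close to one for small $c_0$ and large $p$.

The reference $P_*$ is the same for both signs. We can therefore make the total variation distance between the data laws given $\xi_j=1$ and $\xi_j=-1$ at most $1/4$. Every estimator of $\xi_j$ then errs with probability at least $3/8$. Consequently, at least $m/8$ signs are wrong with probability at least $1/4$. Apply this to the signs of an arbitrary estimator $\widehat u$. By (D.3),
$$\mathbb P\big(\|\widehat u-u\|^2\ge c\theta^2\big)\ge1/4. \tag{D.5}$$
Both $\Sigma e_0$ and $\beta$ are affine in $u$, so (ii) follows for the two estimation losses.

**Arbitrary classifiers.** Let $\psi$ be a trained classifier with values $\pm1$, where $+1$ denotes class 1. Write a test point as $Z=\zeta+Z_0/2$. Here $Z_0$ is standard normal and $\zeta=\zeta_0\pm e_0/2$, with an independent fair sign. Define
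$$L(b)=\mathbb E_{Z_0}\Big[|\tanh(b^\top Z/2)|\,\mathbf 1\{\psi(Z)\ne\operatorname{sign}(b^\top Z)\}\Big].$$
This function is computable from the training data and $\zeta$, and $\mathbb E_\zeta L(\beta)=R_n-R$.

Call a direction $b$ of our finite family *admissible* if $|b^\top\zeta|\le C_3$. Choose $C_3$ so that $\beta$ is admissible with probability at least $19/20$.

Let $b,b'$ be admissible, with $t=\|b-b'\|>0$. Their norms are equal, so $x=(b+b')^\top Z/2$ and $y=(b-b')^\top Z/2$ are independent given $\zeta$. The variable $x$ has bounded mean and variance of order one, while $y$ has standard deviation $t/4$. Thus $\{|x|\le t,\ |y|\ge2t\}$ has conditional probability at least $ct$. On this event, $b^\top Z$ and $b'^\top Z$ have opposite signs and moduli at least $t$. Hence
$$L(b)+L(b')\ge c\|b-b'\|^2.$$

Let $\check\beta$ minimize $L$ over the admissible directions, with an arbitrary value if there are none. When $\beta$ is admissible, $\|\check\beta-\beta\|^2\le CL(\beta)$. By Markov's inequality, $L(\beta)\le20(R_n-R)$ with probability at least $19/20$. Now (D.5), applied through $\check\beta$, gives $R_n-R\ge c\theta^2$ with probability at least $1/4-1/10>1/8$. This proves (ii).

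**Copies of the target.** Repeat the construction with $d=p$ and $\theta^2=c_0\min\{1,p/N\}$, but take $\Sigma=I+S_u$ and $\Sigma^{(k)}=(I+D_k)\Sigma$. This family also lies in $\Theta(\sigma)$. The learner now sees $O(N)$ target observations and $\zeta_0$. Reversing one sign changes $\Sigma$ by at most $C\theta/\sqrt p$ in Frobenius norm. The resulting Kullback–Leibler divergence is at most $CN\theta^2/p\le Cc_0$. Thus (D.5) and the reduction for classifiers apply again, proving (iii). $\square$

### Appendix E. Proof of Theorem 2.3

*Proof.* We may assume that $J\varepsilon$ is small. Use the conditioning and coordinates of Appendix C. Let $\mathcal T=K^{-1}\sum_k\mathcal F_{A_k,1}$, and let $\widehat{\mathcal T}$ be its estimated version. As in (C.2),
$$\|\widehat{\mathcal T}^j-\mathcal T^j\|_\pi\le Cj\varepsilon\le1\qquad(j\le J).$$
Hence $\|\widehat{\mathcal T}^J(I+B)-I\|\le CJ\varepsilon$.

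The maps $\mathcal C_{A_k}$ are bounded and self-adjoint for the Frobenius inner product, so $0\preceq\mathcal T\preceq\mathrm{Id}-c\mathcal L$. By C5, at most $r_0$ eigenvalues of $\mathcal T$ exceed $1-c\gamma$. Let $\Pi$ project onto their eigenspaces. For $Y_j=\widehat{\mathcal T}^j(U_0WV_0)$,
$$\|Y_{j+1}\|_F\le\|\Pi Y_j\|_F+(1-c\gamma/2)\|Y_j\|_F.$$

Each orthonormal coordinate of $\Pi Y_j$, and each entry of $Y_0$, has the form $\operatorname{tr}(TW)$ with $T$ fixed and $\|T\|_F\le C$. By Bernstein's inequality, all these quantities are at most $C\sqrt{\log p/N}$ in modulus, with probability at least $1-C/p$. For large $C_2$, iteration gives
$$\|Y_J\|_F\le C\{1+p(1-c\gamma/2)^J\}\sqrt{\log p/N}\le C\varepsilon.$$
Thus $\|\widehat\Sigma-\Sigma\|\le C\varepsilon\log p$. The classification step of Appendix C completes the proof. $\square$

## References

1. S. Li, T. T. Cai, H. Li, Transfer learning in large-scale Gaussian graphical models with false discovery rate control, *J. Am. Stat. Assoc.*, **118** (2023), 2171–2183.
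2. P. Wang, X. Ma, H. Li, L. Lin, Transfer learning for sparse linear discriminant analysis based on mean-variance similarity, AIMS Press, 2026.
3. H. Zhang, A. Auddy, H. Lee, Transfer learning via regularized linear discriminant analysis, arXiv:2501.02411, 2025.
4. Y. Zhang, Y. Fan, W. Luo, J. Hu, Transfer learning for linear discriminant analysis with a shared classification signal, arXiv:2607.06936, 2026.
5. T. T. Cai, W. Liu, A direct estimation approach to sparse linear discriminant analysis, *J. Am. Stat. Assoc.*, **106** (2011), 1566–1577.
6. T. T. Cai, L. Zhang, High dimensional linear discriminant analysis: Optimality, adaptive algorithm and missing data, *J. Roy. Stat. Soc. Ser. B*, **81** (2019), 675–705.
7. P. Shah, V. Chandrasekaran, Group symmetry and covariance regularization, *Electron. J. Stat.*, **6** (2012), 1600–1640.
8. M. A. Thornton, Symmetry-aware convex shrinkage for high-dimensional covariance estimation, arXiv:2605.17111, 2026.
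9. A. G. Marques, S. Segarra, G. Leus, A. Ribeiro, Stationary graph processes and spectral estimation, *IEEE T. Signal Proces.*, **65** (2017), 5911–5926.
10. Y. De Castro, T. Espinasse, P. Rochet, Reconstructing undirected graphs from eigenspaces, *J. Mach. Learn. Res.*, **18** (2017); arXiv:1603.08113.
11. T. T. Cai, C.-H. Zhang, H. H. Zhou, Optimal rates of convergence for covariance matrix estimation, *Ann. Stat.*, **38** (2010), 2118–2144.
12. O. V. Lepskii, On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.*, **35** (1991), 454–466.
13. T. T. Cai, H. H. Zhou, Optimal rates of convergence for sparse covariance matrix estimation, *Ann. Stat.*, **40** (2012), 2389–2420.
14. M. Kac, Random walk and the theory of Brownian motion, *Am. Math. Mon.*, **54** (1947), 369–391.
15. M. Kassabov, Symmetric groups and expander graphs, *Invent. Math.*, **170** (2007), 327–354.
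16. G. Raskutti, M. J. Wainwright, B. Yu, Restricted eigenvalue properties for correlated Gaussian designs, *J. Mach. Learn. Res.*, **11** (2010), 2241–2259.
17. R. Vershynin, *High-dimensional probability*, Cambridge University Press, 2018.
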